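\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[Relaxed Lagrange Multiplier Criteria]{A Sharp Threshold for Relaxed Lagrange Multiplier Criteria in Non-Convex Programming Problems with Mixed Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Karush-Kuhn-Tucker point of a quadratic or quadratic fractional problem in mixed variables is the unique global minimizer if a certain matrix, built from its Lagrangian, is positive definite. We ask how far this matrix may be from definite before it stops singling out the point. If $\mu_1\le\mu_2\le\cdots$ are its eigenvalues, we replace $\mu_1>0$ by $\mu_1+\theta\mu_{k+1}>0$. For discrete variables and every fixed $k$, the threshold is $\theta=1$. Below it only polylogarithmically many points pass the test, and a global minimizer that passes can be found in polynomial time, although no polynomial-time lower bound is exact on these instances unless $\mathrm{P}=\mathrm{NP}$. Above it exponentially many points can pass, and every binary quadratic problem has a reformulation with linearly many variables whose global minimizers all pass. The positive results extend to quadratic constraints and a fixed number of continuous variables. When the number of continuous variables is unrestricted, the threshold drops to $\theta=0$.
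\end{abstract}
\maketitle

\section{Introduction}
A standard way to show that a Karush-Kuhn-Tucker (KKT) point is a global minimizer is to add to the Hessian of the Lagrangian a diagonal matrix read off from the gradient, and to test the sum for positive semi-definiteness. Criteria of this type were given by Beck and Teboulle \cite{BT} for binary variables and by Jeyakumar, Rubinov and Wu \cite{JRW} for box constraints. Muraleetharan, Selvarajan, Srisatkunarajah and Thirulogasanthar \cite{MSST} use one such matrix for continuous and discrete variables alike, and for fractional as well as quadratic functions. They propose it as a means of picking out the global minimizer from the local ones. A global minimizer may, however, fail the test because of a single small negative eigenvalue. It is natural to ask whether points that nearly pass are still rare, and whether they can still be found.\\

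We study this question for the model problem
\begin{eqnarray*}
\mbox{(MP)}\quad \min_{x\in\R^n}\ s(x)&=&f_0(x)/g_0(x)\\
\mbox{s.t.}\quad h_j(x)&\le&0,\quad j=1,\dots,m,\\
x_i&\in&[0,1],\quad i\in I,\\
x_i&\in&\{0,1\},\quad i\in J,
\end{eqnarray*}
where $I,J$ partition $\{1,\dots,n\}$, all of $f_0,g_0,h_j$ are quadratic, and $g_0$ is positive on the mixed box. The quadratic and quadratic fractional problems of \cite{MSST} take this form once the intervals are scaled and the denominators of the constraints are cleared. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of the test matrix. The strict criterion of \cite{MSST} is $\mu_1>0$, and we relax it to
$$\mu_1+\theta\mu_{k+1}>0.$$
This allows $k$ negative eigenvalues, each smaller in modulus than $\theta\mu_{k+1}$.\\

The unrelaxed criterion makes the basic semi-definite relaxation exact \cite{CHS}, and this is why it leads to an algorithm. Bilu and Linial \cite{BL} use it in this way for Max-Cut. One of their conditions involves a sum of two eigenvalues, but its role is to force the test matrix to be semi-definite. In \cite{MMV} a stronger relaxation is shown to be exact on stable instances. Other spectral results concern the coefficient matrix of the objective: fixed rank gives exact algorithms \cite{HCR}, and bounded threshold rank gives approximation schemes (see \cite{AHRS}). In this article we show that, for fixed $\theta<1$, $k$ and $|I|$, only polylogarithmically many values of the discrete variables pass the relaxed test (Theorem \ref{count}), and a list containing them can be computed in polynomial time (Theorem \ref{alg}). The resulting class of solvable problems is not covered by the exactness of any polynomial-time relaxation, unless $\mathrm{P}=\mathrm{NP}$ (Proposition \ref{conp}). The idea of turning a sum-of-squares proof that there are few solutions into an algorithm for listing them comes from list-decodable regression \cite{KKK,RY}.\\

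The constant $1$ cannot be increased. For every $\theta>1$ we reformulate an arbitrary binary quadratic problem, with linearly many variables, so that all its global minimizers pass the test with $k=1$ (Theorem \ref{hard}). Hence the largest possible number of passing points jumps from $\Theta(\log n)$ to $2^{\Theta(n)}$ as $\theta$ crosses $1$. The construction uses expander codes \cite{SS} and the distance amplification of \cite{ABNNR}. Sum-of-squares proofs of distance for codes of this kind appear in \cite{JST}. Here we need a homogeneous quadratic proof, and we show how to realize it as the test matrix of one objective function at all codewords simultaneously.\\

Pardalos and Vavasis \cite{PV} proved that quadratic programming is NP-hard with one negative eigenvalue. We finish by showing that, on a box, this remains so when that eigenvalue is an arbitrarily small fraction of every other one (Theorem \ref{cont}). Thus the two kinds of variables, which the criterion of \cite{MSST} treats alike, have different thresholds.

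\section{Preliminaries}
\subsection{Notations}
Let $D=[0,1]^I\times\{0,1\}^J$, let $\tilde D$ be the feasible set of (MP), and let $r=|I|$. The \emph{discrete part} of $x$ is $x_J=(x_i)_{i\in J}$. Norms are Euclidean or spectral. For $x\in\tilde D$ and $\lambda\in\R^m$ put
$$L(y)=g_0(x)f_0(y)-f_0(x)g_0(y)+\sum_{j=1}^m\lambda_jh_j(y),\qquad d_i=(1-2x_i)\,\partial_iL(x).$$

\subsection{KKT Pairs and the Relaxed Criterion}
We call $(x,\lambda)$ a \emph{KKT pair} if $x\in\tilde D$ and
\begin{equation}\label{kkt}
\lambda_j\ge0,\quad \lambda_jh_j(x)=0,\quad x_i(1-x_i)\partial_iL(x)=0\quad\mbox{for all }i,j,
\end{equation}
and $d_i\ge0$ for $i\in I$. Its \emph{test matrix} is
$$M=\tfrac12\nabla^2L+\mathrm{diag}(d_1,\dots,d_n).$$
Up to positive scalings of the matrix and of the multipliers, this is the matrix of \cite[Theorems 3.2 and 5.3]{MSST}.

\begin{definition}
Let $1\le k<n$ and $\theta\ge0$. A KKT pair satisfies $(C_{k,\theta})$ if $\mu_1(M)+\theta\mu_{k+1}(M)>0$.
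\end{definition}

This forces $\mu_{k+1}>0$, so the condition becomes weaker as $k$ or $\theta$ increases. If $P$ is the orthogonal projection onto the span of the first $k$ eigenvectors, it gives
\begin{equation}\label{lower}
M\succeq\mu_{k+1}\bigl(\Id-(1+\theta)P\bigr).
\end{equation}
The following identity underlies the criteria of \cite{MSST}.

\begin{proposition}\label{identity}
If $(x,\lambda)$ is a KKT pair and $u=y-x$, then
\begin{equation}\label{id}
g_0(x)f_0(y)-f_0(x)g_0(y)=u^TMu+\sum_id_iy_i(1-y_i)-\sum_j\lambda_jh_j(y).
\end{equation}
In particular, $u^TMu\le0$ whenever $y\in\tilde D$ and $s(y)\le s(x)$.
\end{proposition}
\begin{proof}
Expand $L$ about $x$, and use $L(x)=\sum_j\lambda_jh_j(x)$ together with
$$(1-2x_i)\bigl(u_i^2+y_i(1-y_i)\bigr)=u_i+x_i(1-x_i)(1-2x_i-4u_i).$$
As a polynomial, the left side of \eqref{id} minus the right side is then
$$\sum_j\lambda_jh_j(x)-\sum_i(1-2x_i-4u_i)\,x_i(1-x_i)\partial_iL(x),$$
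which vanishes by \eqref{kkt}. For $y\in\tilde D$ all the terms $d_iy_i(1-y_i)$ and $-\lambda_jh_j(y)$ are non-negative, and the last assertion follows.
\end{proof}

\begin{example}
Minimize $x_1^2+x_2^2+3x_1x_2$ over $x_1\in[0,1]$, $x_2\in\{0,1\}$. At the unique global minimizer $(0,0)$ the eigenvalues of $M$ are $-1/2$ and $5/2$. The criterion of \cite{MSST} fails, while $(C_{1,\theta})$ holds for every $\theta>1/5$.
\end{example}

\subsection{Linear Equations as Penalties}
Our lower bounds have $g_0=1$ and $m=0$. We then write $M_f(x)$ for the test matrix of the objective $f$. It is linear in $f$. Adding $K\|Ey-b\|^2$ to $f(y)$ adds $KE^TE$ to the test matrix at every solution of $Ex=b$. The next lemma therefore allows us to work on $\ker E$.

\begin{lemma}\label{penalty}
Let $E\ne0$ be an integer matrix with $n$ columns and $\dim\ker E\ge2$. Let $M$ be symmetric with $\|M\|\le R$, and let $\mu_1'\le\mu_2'$ be the two smallest eigenvalues of its quadratic form restricted to $\ker E$. If $\delta>0$ and $K\ge(2R+R^2/\delta)(\tr E^TE)^n$, then $\mu_i(M+KE^TE)\ge\mu_i'-\delta$ for $i=1,2$.
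\end{lemma}
\begin{proof}
The product of the positive eigenvalues of $E^TE$ is a positive integer, so each is at least $(\tr E^TE)^{-n}$. Write $u=u_0+u_1$ with $u_0\in\ker E$ and $u_1\perp\ker E$. Since $2|u_0^TMu_1|\le\delta\|u_0\|^2+R^2\|u_1\|^2/\delta$,
$$u^T(M+KE^TE)u\ge u_0^TMu_0-\delta\|u_0\|^2+R\|u_1\|^2.$$
The two smallest eigenvalues of the right side are $\mu_1'-\delta$ and $\mu_2'-\delta$.
\end{proof}

We shall also use a product rule. Let $\phi$ and $\ell(y)=\ell_0+\sum_i\ell_iy_i$ be affine functions, with $\ell=0$ on $\{Ey=b\}$. If $Ex=b$, then $\nabla(\phi\ell)(x)=\phi(x)\nabla\ell$, and the quadratic part of $\phi\ell$ vanishes on $\ker E$. Hence
\begin{equation}\label{product}
u^TM_{\phi\ell}(x)u=\phi(x)\sum_i\ell_i(1-2x_i)u_i^2,\qquad u\in\ker E.
\end{equation}

\section{The Quadratic Fractional Programming Problem}
In this section we treat the full problem (MP) with $\theta<1$.

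\subsection{The Number of Points Satisfying the Criterion}
Let $x,y,z\in D$ with $x_J\ne y_J$, and put $u=y-x$, $u'=z-x$. Then
\begin{equation}\label{cube}
\begin{split}
(1+r)\|u\|^2\pm u^Tu'={}&\sum_{i\in J}(u_i^2\pm u_iu_i')+\sum_{i\in I}(u_i^2+1\pm u_iu_i')\\
&+r(\|u\|^2-1)\ \ge\ 0,
\end{split}
\end{equation}
because $0\le u_iu_i'\le u_i^2$ for $i\in J$. This is the property of $D$ that the following lemma needs.

\begin{lemma}\label{geom}
Fix $k\ge1$, $\rho\ge1$ and $0<\eta\le1$. Let $x^1,\dots,x^N$ be distinct points of a Euclidean space whose differences $u_{ab}=x^b-x^a$ satisfy $|u_{ab}^Tu_{ac}|\le\rho\|u_{ab}\|^2$ for all distinct $a,b,c$. Let $P_1,\dots,P_N$ be orthogonal projections of rank $k$, and put $w(a,b)=\|P_au_{ab}\|^2/\|u_{ab}\|^2$. There are constants $\nu,q,C$, depending only on $k,\rho,\eta$, with the following properties.
\begin{itemize}
\item[(a)] If $w(a,b)+w(b,a)\ge1+\eta$ for all $a\ne b$, then $N<\nu$.
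\item[(b)] If $w(a,b)\ge(1+\eta)/2$ for all $b<a$, and all distances lie in $[1,\sqrt n]$ with $n\ge2$, then $N\le C(\log n)^q$. For $k=1$, $N\le C\log n$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix an integer $p>3k/\eta$. Choose $\epsilon>0$ so that, in a triangle whose sides have ratios at most $1+\epsilon$, all cosines are within $1/p$ of $1/2$. Give the pair $\{a,b\}$ the colour $\lfloor\log_{1+\epsilon}\|u_{ab}\|\rfloor$. For $a\notin A$, the sum $\sum_{b\in A}w(a,b)$ is at most the sum of the $k$ largest eigenvalues of the Gram matrix of the unit vectors $u_{ab}/\|u_{ab}\|$, $b\in A$. We make three observations.

(i) \emph{For each $a$, the pairs $\{a,b\}$ with $w(a,b)\ge\eta$ have at most $q$ colours, where $q$ is a constant.} Let $A$ contain one such $b$ for each colour. If two colours differ by $t\ge1$, the corresponding Gram entry has modulus at most $\rho(1+\epsilon)^{1-t}$. So the Gram matrix has norm at most $\Theta=1+2\rho(1+\epsilon)/\epsilon$, and $\eta|A|\le k\Theta$. Take $q=\lceil k\Theta/\eta\rceil$.

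(ii) \emph{If $|A|=p$ and all pairs in $A\cup\{a\}$ have one colour, then $\sum_{b\in A}w(a,b)<p(1+\eta)/2$.} The Gram matrix differs from $\frac12\mathbf{1}\mathbf{1}^T+\frac12\Id$ by a matrix of norm at most $1$. So the sum is at most $p/2+3k/2$.

(iii) \emph{Let $\nu=(q+1)^{qp}$. If each of $\nu$ points meets at most $q$ colours among them, then some $p+1$ of them have all their pairs of one colour.} Select a point, keep only a largest set of other points joined to it in one colour, and repeat. Since $((q+1)^t-1)/q\ge(q+1)^{t-1}$, some point $b$ remains after $qp$ selections. Each selected point is joined to all later ones in the colour that joins it to $b$. Some $p$ of them are joined to $b$ in the same colour, and with $b$ they form the required set.

In (a), every $w(a,b)$ is at least $\eta$, since $w\le1$. If $N\ge\nu$, then (i) and (iii) give a set of $p+1$ points of one colour. By (ii) the sum of $w$ over its ordered pairs is less than $\binom{p+1}{2}(1+\eta)$, a contradiction.

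In (b), call the set of colours of the pairs $\{a,b\}$, $b<a$, the \emph{type} of $a$. By (i) it has at most $q$ elements. There are $O(\log n)$ colours, and hence $O((\log n)^q)$ types. Pairs of points of one type have their colours in that type. There is no set of $p+1$ points of one colour, by (ii) applied to its last point. So by (iii) each type has fewer than $\nu$ points. Finally, if $k=1$ and $b,c<a$ are distinct, then
$$1+\eta\le w(a,b)+w(a,c)\le1+\rho\|u_{ab}\|/\|u_{ac}\|.$$
The colours of a type then lie in an interval of bounded length, and there are only $O(\log n)$ types.
\end{proof}

\begin{theorem}\label{count}
Fix $k$, $r$ and $\theta<1$. The KKT pairs of (MP) that satisfy $(C_{k,\theta})$ have at most $C(\log n)^q$ distinct discrete parts, where $C$ and $q$ depend only on $k,r,\theta$. For $k=1$ they have at most $C\log n$.
\end{theorem}
\begin{proof}
Choose one pair for each discrete part, and number them so that $s(x^1)\le s(x^2)\le\cdots$. Let $P_a$ be as in \eqref{lower}. By Proposition \ref{identity}, $w(a,b)\ge1/(1+\theta)$ for $b<a$. In view of \eqref{cube}, Lemma \ref{geom}(b) applies with $\rho=1+r$ and $\eta=(1-\theta)/(1+\theta)$.
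\end{proof}

\subsection{Locating the Global Minimizer}
We now show that these few points can be found.

\begin{theorem}\label{alg}
Fix $k$, $r$ and $\theta<1$. There is a deterministic algorithm which takes a rational instance of (MP) and a positive integer $B$, runs in time polynomial in $B$ and the length of the instance, and outputs a list containing $x_J$ for every KKT pair $(x,\lambda)$ that satisfies
\begin{equation}\label{promise}
(C_{k,\theta}),\qquad\|\lambda\|\le2^B,\qquad\mu_{k+1}\ge2^{-B}.
\end{equation}
If some global minimizer belongs to such a pair, a global minimizer can be computed in polynomial time. When $I=\emptyset$ and $m=0$, the two conditions involving $B$ can be omitted.
\end{theorem}
\begin{proof}
We may assume that $\theta$ is positive and rational. Fix a rational $\theta'\in(\theta,1)$. In this proof constants depend only on $k,r,\theta,\theta'$. A number is \emph{moderate} if its modulus is at most $2^{\mathrm{poly}}$, the polynomial being in $B$ and the length of the instance.

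\noindent\textbf{Step-1: Polynomial systems.} For $\gamma>0$ and a $0$--$1$ string $\alpha$ of length at most $|J|$, let $\mathcal S(\gamma,\alpha)$ be the following system in $z=(x,\lambda,V,W)$, where $V\in\R^{n\times k}$ and $W\in\R^{n\times n}$:
\begin{itemize}
\item $x_i^2=x_i$ for $i\in J$, and $x_J$ begins with $\alpha$;
\item $x_i\ge0$, $1-x_i\ge0$ and $d_i\ge0$ for $i\in I$;
\item $-h_j(x)\ge0$ for all $j$, and the conditions \eqref{kkt};
\item $V^TV=\Id$ and $M=\gamma\bigl(\Id-(1+\theta')VV^T\bigr)+W^TW$.
\end{itemize}
It has polynomially many equations and inequalities, of bounded degree.

Suppose that $(x,\lambda)$ satisfies \eqref{promise}. Let $\gamma$ be an integer power of $\theta'/\theta$ with $\gamma\le\mu_{k+1}\le\gamma\theta'/\theta$. Then $\mu_1>-\theta'\gamma$. Taking the first $k$ eigenvectors as the columns of $V$, we obtain a solution of $\mathcal S(\gamma,\alpha)$ with moderate entries for every initial segment $\alpha$ of $x_J$. Only polynomially many $\gamma$ have to be tried, and for each of them $\gamma$ and $1/\gamma$ are moderate. Fix one.

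\noindent\textbf{Step-2: An identity of bounded degree.} Let $\nu$ be given by Lemma \ref{geom} for $\rho=1+r$ and $1+\eta=2/(1+\theta')$. Let $\alpha_1,\dots,\alpha_\nu$ be distinct strings of equal length. Write the systems $\mathcal S(\gamma,\alpha_a)$ in separate copies $z^a$ of the variables. Call a polynomial in $z^1,\dots,z^\nu$ \emph{derivable} if it is a sum of polynomially many terms $\sigma^2G$ and $\tau e$, where
\begin{itemize}
\item $G$ is a product of boundedly many (possibly no) polynomials that the systems require to be non-negative,
\item $e=0$ is an equation of one of the systems,
\item $\sigma,\tau$ are real polynomials of bounded degree with moderate coefficients.
\end{itemize}
Sums and products of boundedly many derivable polynomials are derivable. We claim that $-1$ is derivable.

Let $\Gamma$ be the Gram matrix of the points $x^a$ and the columns of the matrices $V^a$. Its order $\nu(k+1)$ is a constant. Each of the following is a fixed polynomial in the entries of $\Gamma$, and each is derivable.

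(1) The principal minors of $\Gamma$. They are sums of squares by the Cauchy-Binet formula.

(2) The entries of $\pm\bigl((V^a)^TV^a-\Id\bigr)$.

(3) $\|u_{ab}\|^2-1$ for $a\ne b$. The equations fix one coordinate of $u_{ab}$ to be $1$ or $-1$.

(4) $(1+r)\|u_{ab}\|^2\pm u_{ab}^Tu_{ac}$ for distinct $a,b,c$. Use \eqref{cube} and (3). A term with $i\in J$ is a non-negative function of three binary variables, so modulo their equations it is a non-negative combination of squares of indicator polynomials. For $i\in I$ we have
$$2(1\pm u_iu_i')=(u_i\pm u_i')^2+(1-u_i)(1+u_i)+(1-u_i')(1+u_i'),$$
where $1-u_i=(1-x_i^b)+x_i^a$, and similarly for the other three factors.

(5) $(1+\theta')\bigl(\|(V^a)^Tu_{ab}\|^2+\|(V^b)^Tu_{ab}\|^2\bigr)-2\|u_{ab}\|^2$ for $a\ne b$. Add the identities \eqref{id} for $(x,y)=(x^a,x^b)$ and $(x^b,x^a)$, in the polynomial form given in their proof. The left sides cancel, so $-u_{ab}^T(M^a+M^b)u_{ab}$ is derivable. Substitute the equations for $M^a$ and $M^b$, add $\|W^au_{ab}\|^2+\|W^bu_{ab}\|^2$, and divide by $\gamma$.

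No real symmetric matrix $\Gamma$ makes all of (1)--(5) non-negative. By (1) it would be a Gram matrix, and then (2)--(5) would contradict Lemma \ref{geom}(a). The Positivstellensatz \cite{St} states that if real polynomials $p_1,\dots,p_t$ are nowhere simultaneously non-negative, then $-1=\sum_{A\subseteq\{1,\dots,t\}}\sigma_A\prod_{i\in A}p_i$ for some sums of squares $\sigma_A$. Apply it with the entries of $\Gamma$ as indeterminates. The resulting identity does not depend on $n$ or on the instance. Substituting the inner products for the indeterminates proves the claim.

\noindent\textbf{Step-3: A semi-definite test.} Let the constant $\Delta$ bound the degrees of $\sigma,\tau$ and the number of factors of $G$ in this representation of $-1$. For a single system $\mathcal S(\gamma,\alpha)$, consider linear functionals $\Lambda$ on the polynomials in $z$ up to a sufficiently large constant degree. Require that
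$$\Lambda(1)=1,\qquad\Lambda(ez^\beta)=0\quad(|\beta|\le\Delta)$$
for each equation $e=0$, and that $|\Lambda|\le R$ on all monomials. Here $R$ is a moderate bound for the monomials at the solutions found in Step-1. These conditions define a rational polytope of polynomial size. Let $\Phi(\Lambda)$ be the least eigenvalue among the matrices
\begin{equation}\label{moment}
\bigl(\Lambda(Gz^{\beta+\beta'})\bigr)_{|\beta|,|\beta'|\le\Delta},
\end{equation}
where $G$ runs over the products of at most $\Delta$ inequality polynomials. The function $\Phi$ is concave. The ellipsoid method \cite{GLS} computes its maximum over the polytope within $\epsilon/2$, in time polynomial in the size of the data and $\log(1/\epsilon)$. \emph{Accept} $\alpha$ if the polytope is non-empty and the computed value is at least $-\epsilon/2$. Evaluation at a solution has $\Phi\ge0$, so the initial segments in Step-1 are accepted.

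Suppose that $\nu$ distinct strings of equal length are accepted. Choose functionals $\Lambda_a$ for them with $\Phi(\Lambda_a)\ge-\epsilon$, and apply $\Lambda_1\otimes\cdots\otimes\Lambda_\nu$ to the representation of $-1$. The terms $\tau e$ give zero. A term $\sigma^2G$ gives the quadratic form of a Kronecker product of $\nu$ matrices \eqref{moment}, evaluated at the coefficient vector of $\sigma$. These matrices have moderate norms and eigenvalues at least $-\epsilon$. Hence $-1\ge-\epsilon R'$, where $R'$ is moderate and does not depend on $\epsilon\in(0,1)$ or on the strings. We choose $\epsilon=2^{-\mathrm{poly}}<1/R'$. Then fewer than $\nu$ strings of each length are accepted.

\noindent\textbf{Step-4: The search.} Start from the empty string, and repeatedly test both one-bit extensions of each accepted string. This takes at most $2\nu|J|$ tests for each $\gamma$, and the strings of length $|J|$ that are reached form the required list. For each of them, what remains of (MP) is a compact semi-algebraic problem in $r$ variables. As $r$ is fixed, it can be solved exactly, in real algebraic numbers, in polynomial time \cite{BPR}. We output the best feasible point found.

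If $I=\emptyset$ and $m=0$, every test matrix is rational of polynomial length. Its positive eigenvalues are therefore at least $2^{-\mathrm{poly}}$, and a polynomial $B$ serves for all points.
\end{proof}

\section{The Quadratic Programming Problem with Discrete Variables}
In this section we show that the preceding results are sharp, already for the problem
$$\mbox{(DP)}\qquad\min\ f(x)\quad\mbox{s.t.}\quad x\in\{0,1\}^n,$$
where $f$ is quadratic. Every $x\in\{0,1\}^n$ is a KKT point of (DP).

\subsection{Below the Threshold}
We first check that Theorem \ref{alg} is not a disguised statement about the exactness of a relaxation.

\begin{proposition}\label{conp}
Fix $\theta>0$. It is coNP-hard to decide whether a given point satisfying $(C_{1,\theta})$ is a global minimizer of (DP). Unless $\mathrm{P}=\mathrm{NP}$, no lower bound for (DP) that can be computed within $1/3$ in polynomial time is exact on all instances having a global minimizer that satisfies $(C_{1,\theta})$.
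\end{proposition}
\begin{proof}
Let $q$ be a quadratic in $n_0$ variables with polynomially bounded integer coefficients. Deciding whether $q\ge0$ on $\{0,1\}^{n_0}$ is coNP-hard, by reduction from Max-Cut. Let $\tilde q(y,t)$ be the quadratic form with $\tilde q(y,1)=q(y)$. Take a polynomially bounded integer $R$ with $|\tilde q|\le R(\|y\|^2+t^2)$. Then
$$f(y,t):=\tilde q(y,t)+(2R+2)\sum_i(y_i^2-y_it)\ge\|y\|^2-R't^2,$$
where $R'=R+n_0(R+1)$. For binary $y$ we have $f(y,0)\ge0$ and $f(y,1)=q(y)$.

Use $T=\lceil R'/\theta\rceil+1$ copies of the variable $t$, with equations making them equal. The gradient of $f$ vanishes at the origin, so there $\mu_1'\ge-R'/T>-\theta$ and $\mu_2'\ge1$. Impose the equations by a large integer penalty. By Lemma \ref{penalty} the origin satisfies $(C_{1,\theta})$. It is a global minimizer, with value $0$, if $q\ge0$ on $\{0,1\}^{n_0}$. Otherwise the minimum is at most $-1$. Both assertions follow.
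\end{proof}

The next example shows that the logarithm in Theorem \ref{count} is needed.

\begin{example}\label{logex}
Let $0<\theta<1$ and take an integer $K>2/\theta$. Use $t\ge3$ blocks of variables, of sizes $n_l=K^l$. Impose equations saying that the variables of block $l$ have a common value $y_l$, and that $\sum_ly_l=1$. Put $\phi=\sum_ln_l^2y_l$ and $f=\phi+\phi\cdot(\sum_ly_l-1)$. At the binary solution with $y_p=1$, formula \eqref{product} gives, on $\ker E$,
$$u^TM_fu=\sum_{l\ne p}(n_l^2+n_p^2)u_l^2-2n_p^2u_p^2,\qquad\|u\|^2=\sum_ln_lu_l^2.$$
Thus $\mu_1'\ge-2n_p$ and $\mu_2'\ge Kn_p$. After the penalty of Lemma \ref{penalty} is added, all these $t=\Omega(\log n)$ points satisfy $(C_{1,\theta})$.
\end{example}

\subsection{An Expander Code}
Fix $\theta>1$ for the rest of this section. Choose a rational $\epsilon\in(0,1/2)$ with
$$\theta_0:=\frac{2(1+\epsilon)}{1-2\epsilon}-1<\theta.$$
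From now on constants depend only on $\theta$.

For every square $N$ there is an explicit $8$-regular multigraph on $N$ vertices whose normalized adjacency matrix $G_0$ satisfies $\|G_0-\Pi\|\le5\sqrt2/8$, where $\Pi=\mathbf{1}\mathbf{1}^T/N$ (Gabber and Galil; see \cite[Section 8]{HLW}). Put $\tau=1/500$. We choose in turn three constant powers $G,H,S$ of $G_0$, and regard them also as multigraphs.
\begin{itemize}
\item $\|G-\Pi\|\le\tau$, and the degree $\Delta$ of $G$ is so large that there is a binary linear code $\mathcal C_0$ of length $\Delta$, dimension at least $3\Delta/4$ and distance at least $15\tau\Delta$. The Gilbert-Varshamov bound permits this, as the binary entropy of $0.03$ is less than $1/4$.
\item $\|H-\Pi\|\le\beta$, where $8\beta^2\le\epsilon\tau^2$. Let $\Delta_H$ be the degree of $H$.
\item $\|S-\Pi\|\le\kappa$, where $\kappa\le\min(\beta,\epsilon,\tau)$ and $8\Delta_H\kappa^2(1+1/\tau)\le\epsilon\tau^2$.
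\end{itemize}

Draw $\Delta G_{vw}$ arcs from $v$ to $w$. Let $\mathcal C$ be the set of assignments $y$ of bits to the arcs such that, at each vertex, the outgoing bits and the incoming bits both form words of $\mathcal C_0$. This linear code has dimension at least $N\Delta/2\ge N$. Let $y_v$ denote the $2\Delta$ bits at $v$. For $x,y\in\mathcal C$ put $\xi_v=1$ if $y_v\ne x_v$, and $\xi_v=0$ otherwise. The distance of $\mathcal C_0$ gives
\begin{equation}\label{distance}
\xi_v=1\quad\Longrightarrow\quad(G\xi)_v\ge15\tau.
\end{equation}

Let $B_v$ be the ball of radius $2$ about $v$ in the union of the three graphs. The \emph{pattern} of $y\in\mathcal C$ at $v$ is $(y_w)_{w\in B_v}$, and $X_v$ is the set of these patterns. A function on $\mathcal C$ is \emph{local at $v$} if it depends only on the pattern at $v$. There are constants $C_1,C_2$ with $2^{|X_v|}\le C_1$ and $C_1|B_v|\le C_2$ for all $v$. Put $T=\lceil C_2/(2\epsilon)\rceil$.

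We attach to $v$ the following binary variables, each of which stands for a $0$--$1$ function local at $v$.
\begin{itemize}
\item For each $A\subseteq X_v$, a variable $z_{v,A}$ indicating that the pattern lies in $A$. We write $z_{v,\alpha}$ for $z_{v,\{\alpha\}}$.
\item For each value taken on $\mathcal C$ by the tuple $(y_w:H_{vw}>0)$, a group of $T$ \emph{heavy} variables, each indicating that value.
\end{itemize}
There are $n=O(N)$ variables, and every $y\in\mathcal C$ gives a point $z(y)\in\{0,1\}^n$. Let $Ez=b$ consist of the equations
$$z_{v,X_v}=1,\qquad z_{v,A}=\sum_{\alpha\in A}z_{v,\alpha},$$
together with the equality of any two variables that stand for the same function on $\mathcal C$. The system can be written down in polynomial time by linear algebra over $\mathbb F_2$.

Its binary solutions are exactly the points $z(y)$. Indeed, a binary solution selects one pattern at each vertex. Two selected patterns agree on any arc that they both contain, since the bit on that arc is a function local at both vertices. So they are the patterns of one word of $\mathcal C$. Since three distinct binary points are never collinear, $\dim\ker E\ge2$.

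\subsection{A Quadratic Inequality for the Code}
To a function $\phi$ local at $v$ we associate the linear form
$$\hat\phi(u)=\sum_{\alpha\in X_v}\phi(\alpha)u_{v,\alpha}=\sum_t t\,u_{v,\{\phi=t\}},\qquad u\in\ker E.$$
By the second expression, $\hat\phi$ does not depend on the choice of $v$. By the first, $\phi\mapsto\hat\phi$ is linear on the functions local at $v$. It sends constants to zero. If $z_i$ stands for $\phi$, then $\hat\phi(u)=u_i$.

A quadratic form on $\ker E$ is \emph{admissible for $(v,\alpha)$} if it equals $\sum_lc_l\hat\phi_l\hat\psi_l$, where the functions $\phi_l,\psi_l$ are local at $v$ and vanish at the pattern $\alpha$, and $\sum_lc_l\phi_l\psi_l\ge0$ on $\mathcal C$. Such a form need not be positive semi-definite.

\begin{lemma}\label{estimate}
One can compute in polynomial time rational forms $Q_{v,\alpha}$, admissible for $(v,\alpha)$, with the following property. For each $x\in\mathcal C$, with patterns $\alpha_v$, there is a unit vector $e_x$ such that
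$$\|u\|^2+\sum_vQ_{v,\alpha_v}(u)\le(1+\theta_0)(e_x^Tu)^2,\qquad u\in\ker E.$$
\end{lemma}
\begin{proof}
Fix $x$ and regard $\xi_v$ as a function of $y\in\mathcal C$. Put
$$a=S\xi,\qquad h=H\xi,\qquad\psi_v=\max(3\tau-a_v,0),\qquad\phi_v=\xi_v\psi_v.$$
Let $p_v=1$ if $h_v>0$, and $p_v=0$ otherwise. We first prove four inequalities between functions on $\mathcal C$, for each $v$:
\begin{align}
3\tau\phi_v^2&\le\phi_v\bigl((G-S)\phi\bigr)_v+\tfrac12\sum_w(G+S)_{vw}(a_v-a_w)^2,\label{i1}\\
\tau^2p_v\bigl(p_v-(Sp)_v\bigr)&\le\sum_wS_{vw}(a_v-h_w)^2\label{i2}\\
&\qquad+\Delta_H\sum_wH_{vw}\bigl(\phi_w^2+(a_v-a_w)^2\bigr),\notag\\
\sum_wH_{vw}\xi_w^2&\le p_v^2,\label{i3}\\
\sum_i\bigl(z_i(y)-z_i(x)\bigr)^2&\le2Tp_v^2+C_1\sum_{w\in B_v}\xi_w^2.\label{i4}
\end{align}
In \eqref{i4} the index $i$ runs over the variables attached to $v$.

Inequality \eqref{i1} is clear if $\phi_v=0$. Otherwise $\xi_v=1$ and $(S\xi)_v<3\tau$, and
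$$|\phi_v\phi_w-\xi_w\phi_v^2|=\xi_w\phi_v|\psi_w-\psi_v|\le\tfrac12\xi_w\phi_v^2+\tfrac12(a_v-a_w)^2.$$
By \eqref{distance}, the right side of \eqref{i1} is then at least $(\frac12\cdot15\tau-\frac32\cdot3\tau)\phi_v^2=3\tau\phi_v^2$.

Inequality \eqref{i2} is clear if $p_v=0$. If $p_v=1$, its left side equals $\tau^2\sum_{w:h_w=0}S_{vw}$, which is at most $\tau^2$.\\
\textbf{Case-1:} If $a_v\ge\tau$, then $(a_v-h_w)^2\ge\tau^2$ whenever $h_w=0$, and the first sum on the right suffices.\\
\textbf{Case-2:} If $a_v<\tau$, choose $w$ with $\Delta_HH_{vw}\ge1$ and $\xi_w=1$. Either $a_w\le2\tau$, so that $\phi_w\ge\tau$, or $a_w-a_v>\tau$. The second sum suffices.

Inequality \eqref{i3} says that $h_v\le p_v$. For \eqref{i4}, exactly $2Tp_v$ heavy variables attached to $v$ differ at $x$ and $y$. The others, at most $C_1$ in number, can differ only if $\xi_w=1$ for some $w\in B_v$.

We now pass to quadratic forms. In each of \eqref{i1}--\eqref{i4}, the right side minus the left side is a combination of products of two functions that are local at $v$, vanish at $\alpha_v$, and depend on $x$ only through $\alpha_v$. Placing hats on these functions gives a form admissible for $(v,\alpha_v)$. Write $F\sqsubseteq F'$ if $F+\sum_vQ_v\le F'$ on $\ker E$, where $Q_v$ is a combination of these four forms with constant non-negative rational coefficients. The relation is transitive and can be added and multiplied by positive rational constants. We take $\beta$ and $\kappa$ rational.

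The vectors $\hat a=S\hat\xi$ and $\hat h=H\hat\xi$ lie within $\kappa\|\hat\xi\|$ and $\beta\|\hat\xi\|$, respectively, of the constant vector $\Pi\hat\xi$. Hence, for $U\in\{G,H,S\}$,
$$\sum_{v,w}U_{vw}(\hat a_v-\hat a_w)^2\le4\kappa^2\|\hat\xi\|^2,\qquad\sum_{v,w}S_{vw}(\hat a_v-\hat h_w)^2\le4\beta^2\|\hat\xi\|^2.$$
Summing \eqref{i1} over $v$ and using $\|G-S\|\le2\tau$, we get $\tau\|\hat\phi\|^2\sqsubseteq4\kappa^2\|\hat\xi\|^2$. Summing \eqref{i3} gives $\|\hat\xi\|^2\sqsubseteq\|\hat p\|^2$. Summing \eqref{i2} then gives
$$\|\hat p\|^2-\hat p^TS\hat p\ \sqsubseteq\ \tau^{-2}\bigl(4\beta^2+4\Delta_H\kappa^2(1+1/\tau)\bigr)\|\hat\xi\|^2\ \sqsubseteq\ \epsilon\|\hat p\|^2.$$
As $\|S-\Pi\|\le\epsilon$, it follows that $(1-2\epsilon)\|\hat p\|^2\sqsubseteq(\sum_v\hat p_v)^2/N$. Finally, summing \eqref{i4},
$$\|u\|^2\ \sqsubseteq\ (2T+C_2)\|\hat p\|^2\ \le\ 2T(1+\epsilon)\|\hat p\|^2\ \sqsubseteq\ (1+\theta_0)\frac TN\Bigl(\sum_v\hat p_v\Bigr)^2.$$
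Let $e_x$ be the normalized indicator vector of the $TN$ heavy variables that equal $1$ at $x$. Those attached to $v$ stand for $1-p_v$, so $(e_x^Tu)^2=\frac TN(\sum_v\hat p_v)^2$. This proves the lemma.
\end{proof}

\subsection{Above the Threshold}
It remains to produce one objective function whose test matrices supply the forms of Lemma \ref{estimate}.

\begin{theorem}\label{hard}
Fix $\theta>1$. From any rational quadratic $q$ in $n_0$ variables one can compute in polynomial time a quadratic $f$ in $n=O(n_0)$ variables for which there is a set $Z\subseteq\{0,1\}^n$ with these properties:
\begin{itemize}
\item[(a)] projection on the first $n_0$ coordinates maps $Z$ onto $\{0,1\}^{n_0}$, and $f(z)=q(z_1,\dots,z_{n_0})$ for $z\in Z$;
\item[(b)] $f(z)>\max_Zf$ for every binary $z\notin Z$;
\item[(c)] every point of $Z$ satisfies $(C_{1,\theta})$.
\end{itemize}
\end{theorem}
\begin{proof}
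Let $N$ be the least square with $N\ge\max(n_0,4)$, and let $Z=\{z(y):y\in\mathcal C\}$. Choose $n_0$ arcs on which the words of $\mathcal C$ take all possible values, and place variables standing for their bits first.

Since the functions defining $Q_{v,\alpha}$ vanish at $\alpha$, we can write
$$Q_{v,\alpha}(u)=\sum_{\omega,\omega'\in X_v\setminus\{\alpha\}}c^{v,\alpha}_{\omega\omega'}\,u_{v,\omega}u_{v,\omega'}$$
with symmetric coefficients. The coefficient $c^{v,\alpha}_{\omega\omega}$ is the value of $\sum_lc_l\phi_l\psi_l$ at $\omega$, so it is non-negative. Define
$$f_1(z)=-\sum_v\sum_{\alpha\in X_v}\sum_{\{\omega,\omega'\}}c^{v,\alpha}_{\omega\omega'}\,z_{v,\alpha}\bigl(z_{v,\{\omega,\omega'\}}-z_{v,\omega}-z_{v,\omega'}\bigr),$$
where the inner sum is over the two-element subsets of $X_v\setminus\{\alpha\}$. Each bracket vanishes on $\{Ez=b\}$, so $f_1=0$ on $Z$.

Apply \eqref{product} at $z(x)$. Only the terms with $\alpha=\alpha_v$ contribute. In such a term the three variables in the bracket vanish at $z(x)$, so the bracket contributes
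$$(u_{v,\omega}+u_{v,\omega'})^2-u_{v,\omega}^2-u_{v,\omega'}^2=2u_{v,\omega}u_{v,\omega'}.$$
Thus we obtain exactly the off-diagonal terms of $-Q_{v,\alpha_v}$. By Lemma \ref{estimate}, for $u\in\ker E$,
$$u^TM_{f_1}(z(x))u\ge-\sum_vQ_{v,\alpha_v}(u)\ge\|u\|^2-(1+\theta_0)(e_x^Tu)^2.$$

Let $R$ bound $\|M_q\|$ at all binary points, and choose $K_1$ with $K_1(\theta-\theta_0)>(1+\theta)(R+1)$. At each point of $Z$, the test matrix of $q+K_1f_1$ has $\mu_1'\ge-K_1\theta_0-R$ and $\mu_2'\ge K_1-R$. Put
$$f=q+K_1f_1+K_2\|Ez-b\|^2.$$
Then (a) holds. For a sufficiently large $K_2$ of polynomial length, (b) holds because $\|Ez-b\|\ge1$ at binary points outside $Z$, and (c) holds by Lemma \ref{penalty} with $\delta=1$.
\end{proof}

\begin{corollary}
The largest possible number of points of (DP) satisfying $(C_{1,\theta})$ is $\Theta(\log n)$ for $0<\theta<1$, and $2^{\Theta(n)}$ for $\theta>1$. For each fixed $k$, solving (DP) under the promise that some global minimizer satisfies $(C_{k,\theta})$ takes polynomial time for $\theta<1$ and is NP-hard for $\theta>1$.
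\end{corollary}
\begin{proof}
Combine Theorems \ref{count}, \ref{alg} and \ref{hard} with Example \ref{logex}. To reach every large $n$, add variables with large positive linear costs. At points where they vanish, they only add large eigenvalues to the test matrix.
\end{proof}

\section{The Quadratic Programming Problem with Continuous Variables}
The constants of Section 3 depend on $r$. We show that some restriction on $r$ is necessary by considering
$$\mbox{(CP)}\qquad\min\ f(x)\quad\mbox{s.t.}\quad x\in[0,1]^n.$$
The construction uses repeated folding by absolute values, a device familiar from \cite{BN}.

\begin{theorem}\label{cont}
Fix $\theta>0$. Problem (CP) is NP-hard for quadratics all of whose KKT points satisfy $(C_{1,\theta})$. For every $n_0\ge2$, some such quadratic in $2n_0+\lceil8/\theta\rceil$ variables has exactly $2^{n_0}$ global minimizers.
\end{theorem}
\begin{proof}
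Take a 3-CNF formula with $n_0\ge2$ variables and $p\ge0$ clauses. Put $T=\lceil8(1+p)/\theta\rceil$ and $c_i=5^{i-n_0}$. Use variables $a_i,b_i$ for the two literals of the $i$th Boolean variable, one variable $\sigma$ for each clause, and variables $w_1,\dots,w_T$. Write $t_i=a_i-b_i$ and $t_0=0$. Consider the equations
$$a_i+b_i=2t_{i-1}+\frac{c_i}2,\qquad2w_l=1+t_{n_0},\qquad3\sigma=\ell_1+\ell_2+\ell_3-\frac{c_1}{10},$$
where $\ell_1,\ell_2,\ell_3$ are the variables of the literals in the clause. Let $f$ be $4\sum_ia_ib_i$ plus $K$ times the sum of the squared residuals.

On the box $f\ge0$, with equality exactly when the equations hold and $a_ib_i=0$ for all $i$. In that case $|t_i|=2t_{i-1}+c_i/2$. For each choice of the signs of the $t_i$, this recursion has exactly one solution, and $c_i/10\le|t_i|\le9c_i/10$ by induction. A false literal has value $0$ and a true one has value in $[c_1/10,1]$. So $\sigma\in[0,1]$ if and only if its clause is satisfied, while $w_l\in[0,1]$ always. Hence the zeros of $f$ in the box correspond bijectively to the satisfying assignments.

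On the kernel of the equations,
$$4\sum_ia_ib_i=\sum_i(4t_{i-1}^2-t_i^2)=3\sum_{i<n_0}t_i^2-t_{n_0}^2.$$
The squared norm of a vector in the kernel is at least $Tt_{n_0}^2/4$, so this form has $\mu_1'\ge-4/T$. Moreover $\sum_i(a_i^2+b_i^2)$ and each $\sigma^2$ are at most $\frac52\|t\|^2$. On the hyperplane $t_{n_0}=0$ the squared norm is therefore at most $3(1+p)\|t\|^2$, which gives $\mu_2'\ge1/(1+p)$. Thus $\mu_1'+\theta\mu_2'\ge\theta/(2+2p)$.

By Lemma \ref{penalty}, a value of $K$ of polynomial length gives $\mu_1+\theta\mu_2>0$ for the matrix $\frac12\nabla^2f$. At every KKT point of (CP) we have $M\succeq\frac12\nabla^2f$, since all $d_i\ge0$. So $(C_{1,\theta})$ holds there. This proves the hardness assertion, and $p=0$ gives the other one.
\end{proof}

\section{Conclusion}
For discrete variables, the Lagrange multiplier test matrix continues to locate the global minimizer after it has ceased to certify it. Any fixed number of negative eigenvalues can be tolerated as long as their ratio to the next eigenvalue stays below a constant less than $1$, and no constant greater than $1$ will do. A bounded number of continuous variables leaves this threshold unchanged, while an unbounded number lowers it to $0$. We have not settled the boundary case $\theta=1$. The exponent in the running time of Theorem \ref{alg} comes from a Ramsey argument and the Positivstellensatz, and we have made no attempt to make it practical.

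\end{document}
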